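# Inverse-Free Iterative Algorithms for General Variational Inequalities and Fixed Point Problems with a Monotone Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a solution $x$ of a general variational inequality such that $g(x)$ is a fixed point of a nonexpansive mapping. The operator of the inequality is inverse strongly $g$-monotone, and the viscosity term is a contraction relative to $g$. The method of Liou, Yao, Tseng, Lin, and Yang requires $g$ to be strongly monotone, weakly continuous, and onto the constraint set, and it inverts $g$ exactly at each step. We give an extension that needs only finitely many values of $g$ per step whenever $g$ is continuous and monotone on the whole Hilbert space. If the problem is solvable and the range of $g$ is closed or satisfies an interior point condition, then $g(x_n)$ converges strongly to the point selected by the viscosity term. In the original setting $x_n$ itself converges strongly, without weak continuity of $g$. The inner equations may be solved with absolute error $o(\sqrt{\alpha_n})$, where $\alpha_n$ is the viscosity parameter, and with a fixed relative error below an explicit constant. Neither the order nor the constant can be improved.

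## 1. Introduction

Let $C$ and $E$ be nonempty closed convex subsets of a real Hilbert space $H$. Given $A,g:E\to H$, the general variational inequality asks for $x\in E$ with

$$g(x)\in C,\qquad \langle Ax,v-g(x)\rangle\ge0\quad\forall v\in C. \tag{1.1}$$

The case $g=I$ is the inequality of Stampacchia [2]. The transformation $g$ was brought in by Noor [3]; see [4] for applications. If $g(E)=C$, the test vectors may be written as $g(x')$, as they are in [1].

Let $S:C\to C$ be nonexpansive, and let $\Omega$ be the set of solutions $x$ of (1.1) with $g(x)\in\operatorname{Fix}(S)$. A further mapping $F:E\to H$ selects a solution through the problem

$$x^*\in\Omega,\qquad\langle F(x^*)-g(x^*),g(x)-g(x^*)\rangle\le0\quad\forall x\in\Omega. \tag{1.2}$$

Liou et al. [1, Theorem 3.1] treated (1.2) by a viscosity method in the sense of Moudafi [5]:

$$g(x_{n+1})=\beta g(x_n)+(1-\beta)SP_C\big[\alpha_nF(x_n)+(1-\alpha_n)(g(x_n)-\lambda Ax_n)\big]. \tag{1.3}$$

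They proved strong convergence when $E=C$, $\Omega\ne\emptyset$, $A$ is $\alpha$-inverse strongly $g$-monotone, $F$ is $L$-Lipschitz, and $g$ is weakly continuous and $\gamma$-strongly monotone with $g(C)=C$. Their proof uses $L<\gamma$, $0<\lambda<2\alpha$, $0<\beta<1$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

For related schemes, see [6–8]. To our knowledge, this line of work has kept both the strong monotonicity of $g$ and the range condition, and it solves an equation $g(x)=w$ exactly at every step. Other approaches have restrictions of their own. The classical contraction analysis of the explicit schemes in [4] needs $g$ close to the identity and $A$ strongly monotone. The methods for monotone pairs in [9, 10] solve, exactly or approximately, equations involving both operators.

Our purpose is to remove these restrictions on $g$. We separate the iterate $y_n$ from the value $g(x_n)$. Starting from $x_0\in E$ and $y_0\in H$, we compute

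$$\begin{aligned}
&w_n=\beta y_n+(1-\beta)SP_C\big[\alpha_nF(x_n)+(1-\alpha_n)(y_n-\lambda Ax_n)\big],\\
&\text{any }x_{n+1}\in E\text{ with }\ \|g(x_{n+1})+\varepsilon_nx_{n+1}-w_n\|\le\sigma\|g(x_n)-w_n\|+\eta_n,\\
&y_{n+1}=w_n-t_nx_{n+1},
\end{aligned}\tag{1.4}$$

where $t_n\in[0,\varepsilon_n]$ minimizes $\|w_n-tx_{n+1}-g(x_{n+1})\|$. For $\sigma=\varepsilon_n=\eta_n=0$ and $y_0=g(x_0)$, this is (1.3). Keeping the hypothesis on $A$, and taking $F$ to be a contraction relative to $g$, we obtain the following.

* For every continuous monotone $g:H\to H$, method (1.4) can be run without inverting anything. If $\Omega\neq\emptyset$, $\varepsilon_n=o(\alpha_n)$, and $g(H)$ is closed or its interior meets $g(\Omega)$, then $g(x_n)$ converges strongly (Corollary 3.2). This covers projections, soft thresholding, and skew matrices as choices of $g$.
* The theorem of [1] holds without weak continuity and with inexact inversion (Corollary 3.3). If $g:H\to H$ is strongly monotone and Lipschitz, one evaluation of $g$ per step suffices when $\beta$ is close enough to $1$ (Corollary 3.4).
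* The admissible errors are $\eta_n=o(\sqrt{\alpha_n})$ and $\sigma<\sigma^*$, with $\sigma^*$ given by (3.1). Both bounds are sharp (Proposition 3.5).
* For merely monotone $g$, no method that depends continuously on $S$ can always make $x_n$ itself converge to a solution of (1.2) (Proposition 3.6).

Several ingredients are known. Regularization by $\varepsilon x$ and convexity of the closed range of a maximal monotone operator are classical [11]. Relative error tests followed by a projection correction go back to Solodov and Svaiter [12]. That evaluating an inverse strongly monotone operator at a nearby point costs only a quadratic error is used in [13]. The function (2.3) is modelled on approximate source conditions [14], and the last step of our main proof is in the spirit of Maingé [15].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The metric projection $P_C$ is nonexpansive and satisfies $\langle z-P_Cz,v-P_Cz\rangle\le0$ for $v\in C$. Our hypotheses, for all $x,x'\in E$, are the following.

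**(H1)** $\langle g(x)-g(x'),x-x'\rangle\ge0$, and $Y:=\overline{g(E)}$ is convex.

**(H2)** $\langle Ax-Ax',g(x)-g(x')\rangle\ge\alpha\|Ax-Ax'\|^2$, where $\alpha>0$.

**(H3)** $\|F(x)-F(x')\|\le\kappa\|g(x)-g(x')\|$, where $0\le\kappa<1$.

Throughout, $0<\beta<1$ and $\theta:=\lambda/(2\alpha)\in(0,1)$.

**Lemma 2.1** (see [16]). *If $Q\subset H$ is closed and convex and $T:Q\to H$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. If $z_k\in Q$, $z_k\rightharpoonup z$, and $z_k-Tz_k\to0$, then $Tz=z$.*

By (H2), $\|Ax-Ax'\|\le\alpha^{-1}\|g(x)-g(x')\|$. Hence there are unique continuous mappings $B,f:Y\to H$ with $A=B\circ g$ and $F=f\circ g$. The mapping $B$ is $\alpha$-inverse strongly monotone, $f$ is a $\kappa$-contraction, and $T:=P_C(I-\lambda B)$ is nonexpansive on $Y$. The set

$$K=\{y\in Y\cap C:\ Ty=y=Sy\}$$

is closed and convex, and $\Omega=g^{-1}(K)$. Every $p\in K$ satisfies

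$$\langle Bp,v-p\rangle\ge0\quad\forall v\in C. \tag{2.1}$$

Put $D=I-f$. If $K\ne\emptyset$, the contraction $P_Kf$ has a unique fixed point $y^*\in K$. It is the unique point of $K$ with

$$\langle Dy^*,z-y^*\rangle\ge0\quad\forall z\in K. \tag{2.2}$$

For $p\in Y$ and $\varepsilon\ge0$, define

$$\omega_p(\varepsilon)=\inf_{z\in E}\big\{\|g(z)-p\|^2+\varepsilon\|z\|\big\}. \tag{2.3}$$

This function is nondecreasing, $\omega_p(0)=0$, and $\omega_p(\varepsilon)\to0$ as $\varepsilon\to0$. If $p\in g(E)$, then $\omega_p(\varepsilon)=O(\varepsilon)$. Finally, the residual

$$\mathcal R(x)=\|g(x)-P_C(g(x)-\lambda Ax)\|+\|g(x)-SP_Cg(x)\|$$

vanishes exactly on $\Omega$.

**Lemma 2.2** (see [11, 17]). *Let $g:H\to H$ be continuous and monotone.*

*(i) The operator $g$ is maximal monotone, $g+\varepsilon I$ is onto for every $\varepsilon>0$, and $\overline{g(H)}$ is convex.*

*(ii) If $x_k\rightharpoonup x$ and $g(x_k)\to y$, then $g(x)=y$.*

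*(iii) If $\operatorname{int}g(H)\ne\emptyset$, this interior is convex and dense in $\overline{g(H)}$, and $g^{-1}$ is locally bounded at each of its points.*

**Lemma 2.3.** *Suppose $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\xi_n$ for large $n$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. If $\xi\ge0$ and $\limsup\xi_n\le\xi$, then $\limsup s_n\le\xi$.*

The case $\xi=0$ is Xu's lemma [18]. Applying that case to $\max\{s_n-\xi,0\}$ gives the rest.

The next lemma uses the normalized steps familiar from subgradient methods [19].

**Lemma 2.4.** *Let $G:E\to H$ be continuous and strongly monotone, with a zero $\bar z\in E$. Assume that $E=H$ or that $G$ is bounded on bounded sets. For any $z_0\in E$ and $\eta>0$, the iteration*

$$z_{k+1}=P_E\Big(z_k-\frac{G(z_k)}{(k+1)\|G(z_k)\|}\Big)$$

*reaches a point with $\|G(z_k)\|\le\eta$ after finitely many steps.*

*Proof.* Suppose it does not. Put $q_k=G(z_k)/\|G(z_k)\|$ and $\pi_k=\langle q_k,z_k-\bar z\rangle\ge0$. Then

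$$\|z_{k+1}-\bar z\|^2\le\|z_k-\bar z\|^2-\frac{2\pi_k}{k+1}+\frac1{(k+1)^2}.$$

So $\{z_k\}$ is bounded, and $\pi_k\to0$ along a subsequence.

We claim that $G(z_k)$ is bounded along this subsequence. Only the case $E=H$ needs an argument. Choose $\delta>0$ such that $\|G\|\le1$ on the closed ball of radius $\delta$ about $\bar z$. Monotonicity at the points $z_k$ and $\bar z+\delta q_k$ gives

$$(\delta-\pi_k)\|G(z_k)\|\le\|z_k-\bar z\|+\delta,$$

which proves the claim.

Consequently $\langle G(z_k),z_k-\bar z\rangle=\pi_k\|G(z_k)\|\to0$ along the subsequence. Strong monotonicity gives $z_k\to\bar z$ along it, and continuity gives $G(z_k)\to0$. This is a contradiction. □

## 3. Main Results

Define

$$\sigma^*=\frac{\sqrt{\beta(1-\theta)}}{\sqrt{\beta(1-\theta)}+(1-\beta)\sqrt\theta}. \tag{3.1}$$

We take $\alpha_n\in(0,1)$ and $\varepsilon_n,\eta_n\ge0$, and impose the conditions

**(C1)** $\alpha_n\to0$; **(C2)** $\sum\alpha_n=\infty$; **(C3)** $\eta_n^2/\alpha_n\to0$; **(C4)** $0\le\sigma<\sigma^*$.

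**Theorem 3.1.** *Assume (H1)–(H3) and (C1)–(C4), and put*

$$K_0=\{p\in K:\ \omega_p(\varepsilon_n)/\alpha_n\to0\}.$$

*Let $\{x_n\}$ and $\{y_n\}$ be any sequences satisfying (1.4).*

*(i) If $K_0\ne\emptyset$, then $\{g(x_n)\}$ is bounded and $N^{-1}\sum_{n<N}\mathcal R(x_n)^2\to0$.*

*(ii) If moreover $y^*\in\overline{K_0}$, then $g(x_n)\to y^*$ and $\mathcal R(x_n)\to0$.*

*Proof.* Fix $p\in K_0$. Write

$$u_n=g(x_n),\qquad h_n=y_n-F(x_n),\qquad \mu_n=(1-\alpha_n)\lambda,\qquad b_n=(1-\beta)\alpha_n,$$

and put $v_n=P_C(y_n-\alpha_nh_n-\mu_nAx_n)$, so that $w_n=\beta y_n+(1-\beta)Sv_n$. We also use

$$a_n=\|y_n-v_n\|,\quad r_n=\|y_n-u_n\|,\quad d_n=\|w_n-y_n\|,\quad m_n=\|u_n-p\|,$$

and $e_n=a_n^2+r_n^2+d_n^2$.

First, we fix some constants. Condition (C4) is equivalent to

$$0\le\sigma<1,\qquad\frac{(1-\beta)\theta}{(1-\theta)(1-\sigma)}\cdot\frac{\sigma^2}{1-\sigma}<\frac{\beta}{1-\beta}.$$

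We can therefore choose $\rho\in(\theta,1)$ close to $1$, $s\in(\sigma,1)$ close to $\sigma$, and $\Lambda>0$ such that, with $\nu=\theta\rho/(\rho-\theta)$,

$$(1-\beta)\nu<\Lambda(1-\sigma),\qquad\frac{\Lambda\sigma^2}{1-s}<\frac\beta{1-\beta}. \tag{3.2}$$

These constants do not depend on $p$. Set $V_n=\|y_n-p\|^2+\Lambda r_n^2$. Then

$$m_n^2\le(1+\Lambda^{-1})V_n,\qquad V_n\le2m_n^2+(2+\Lambda)e_n. \tag{3.3}$$

Next, we estimate the first line of (1.4). The projection inequality and (2.1) give

$$\|v_n-p\|^2\le\|y_n-p\|^2-a_n^2-2\alpha_n\langle h_n,v_n-p\rangle-2\mu_n\langle Bu_n-Bp,v_n-p\rangle.$$

Split $v_n-p=(u_n-p)+(v_n-u_n)$ in the last term. Since $B$ is $\alpha$-inverse strongly monotone,

$$\begin{aligned}
-2\mu_n\langle Bu_n-Bp,v_n-p\rangle
&\le-2\mu_n\alpha\|Bu_n-Bp\|^2+2\mu_n\|Bu_n-Bp\|\,\|v_n-u_n\|\\
&\le\theta(a_n+r_n)^2\le\rho a_n^2+\nu r_n^2 .
\end{aligned}$$

We also have $\|Sv_n-p\|\le\|v_n-p\|$ and

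$$\|w_n-p\|^2=\beta\|y_n-p\|^2+(1-\beta)\|Sv_n-p\|^2-\frac{\beta}{1-\beta}d_n^2.$$

It follows that

$$\|w_n-p\|^2\le\|y_n-p\|^2-(1-\beta)(1-\rho)a_n^2+(1-\beta)\nu r_n^2-\frac\beta{1-\beta}d_n^2-2b_n\langle h_n,v_n-p\rangle. \tag{3.4}$$

Now we turn to the third line of (1.4). The optimality condition for $t_n$, tested at $t=0$, reads

$$t_n\langle x_{n+1},y_{n+1}-u_{n+1}\rangle\ge0.$$

For any $z\in E$, this inequality and the monotonicity of $g$ yield

$$t_n\langle x_{n+1},y_{n+1}-p\rangle\ge t_n\langle z,u_{n+1}-g(z)\rangle-t_n\|x_{n+1}\|\,\|g(z)-p\|.$$

Hence

$$\begin{aligned}
\|y_{n+1}-p\|^2&=\|w_n-p\|^2-t_n^2\|x_{n+1}\|^2-2t_n\langle x_{n+1},y_{n+1}-p\rangle\\
&\le\|w_n-p\|^2+\|g(z)-p\|^2+2\varepsilon_n\|z\|\,\|u_{n+1}-g(z)\|.
\end{aligned}$$

Let $\delta_n=\omega_p(\varepsilon_n)+\alpha_n^2=o(\alpha_n)$, and choose $z$ with $\|g(z)-p\|^2+\varepsilon_n\|z\|\le\delta_n$. Using (3.3), we get

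$$\begin{aligned}
\|y_{n+1}-p\|^2&\le\|w_n-p\|^2+\delta_n\big(1+2\sqrt{\delta_n}+2m_{n+1}\big)\\
&\le\|w_n-p\|^2+o(\alpha_n)(1+V_{n+1}).
\end{aligned} \tag{3.5}$$

No bound on $\{x_n\}$ has been used here.

Since $t=\varepsilon_n$ competes in the definition of $t_n$, the second line of (1.4) gives $r_{n+1}\le\sigma r_n+\sigma d_n+\eta_n$. The Cauchy–Schwarz inequality with the weights $\sigma$, $1-s$, $s-\sigma$ then gives

$$r_{n+1}^2\le\sigma r_n^2+\frac{\sigma^2}{1-s}d_n^2+\frac{\eta_n^2}{s-\sigma}. \tag{3.6}$$

Add (3.4), (3.5), and $\Lambda$ times (3.6). By (3.2) and (C3), there is $c>0$ such that

$$V_{n+1}\le V_n-2ce_n-2b_n\langle h_n,v_n-p\rangle+o(\alpha_n)(1+V_{n+1}). \tag{3.7}$$

To estimate the inner product, note that $h_n=Du_n+(y_n-u_n)$, $\|Du_n\|\le\|Dp\|+2m_n$, and $\|v_n-u_n\|\le2\sqrt{e_n}$. As $D$ is $(1-\kappa)$-strongly monotone,

$$\langle h_n,v_n-p\rangle\ge(1-\kappa)m_n^2+\langle Dp,u_n-p\rangle-\sqrt{e_n}\,(2\|Dp\|+5m_n)-2e_n.$$

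By Young's inequality and (3.3),

$$2b_n\sqrt{e_n}\,(2\|Dp\|+5m_n)\le\frac c2e_n+O(\alpha_n^2)(1+V_n).$$

Put $\gamma_n=(1-\kappa)b_n$. Insert these estimates in (3.7) and apply the second inequality of (3.3). The resulting terms of order $\alpha_ne_n$ are eventually at most $ce_n/2$. Thus, for large $n$,

$$V_{n+1}\le(1-\gamma_n)V_n-ce_n+2b_n\langle Dp,p-u_n\rangle+o(\alpha_n)(1+V_n+V_{n+1}). \tag{3.8}$$

We now prove (i). By (3.3), $2b_n\|Dp\|m_n\le\gamma_nV_n/2+M\gamma_n$ for a constant $M$. Moving the term in $V_{n+1}$ to the left in (3.8), we find that for large $n$

$$V_{n+1}\le(1-\gamma_n/4)V_n+2(M+1)\gamma_n\le\max\{V_n,8(M+1)\}.$$

So $\{V_n\}$, $\{u_n\}$, $\{y_n\}$, $\{h_n\}$, and $\{Ax_n\}$ are bounded. Then (3.8) gives $ce_n\le V_n-V_{n+1}+O(\alpha_n)$, and therefore $N^{-1}\sum_{n<N}e_n\to0$. Moreover,

$$\begin{aligned}
\|u_n-Tu_n\|&\le\|u_n-v_n\|+r_n+\alpha_n\|h_n-\lambda Ax_n\|,\\
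\|u_n-SP_Cu_n\|&\le r_n+\frac{d_n}{1-\beta}+\|v_n-u_n\|.
\end{aligned}$$

Hence

$$\mathcal R(x_n)=O\big(\sqrt{e_n}+\alpha_n\big), \tag{3.9}$$

and (i) follows.

Finally, we prove (ii). Since $\{V_n\}$ is bounded, (3.8) has the form $V_{n+1}\le(1-\gamma_n)V_n+\gamma_n\xi_n$, with

$$\xi_n=-\frac{ce_n}{\gamma_n}+\frac2{1-\kappa}\langle Dp,p-u_n\rangle+o(1).$$

Let $R=\sup_n\|u_n-y^*\|$, which does not depend on $p$. We claim that

$$\limsup_{n\to\infty}\xi_n\le\frac2{1-\kappa}\|p-y^*\|\,(\|Dp\|+2R). \tag{3.10}$$

The upper limit is not $+\infty$, and we may assume that it is finite. Take a subsequence along which it is attained and $u_n\rightharpoonup z$. Along this subsequence $e_n/\gamma_n$ is bounded, so $e_n\to0$.

By (3.9) and Lemma 2.1, applied to $T$ on $Y$ and to $SP_C$ on $H$, we have $z\in K$. Since $\|z-y^*\|\le R$, inequality (2.2) gives

$$\begin{aligned}
\langle Dp,p-z\rangle&=\langle Dp,p-y^*\rangle+\langle Dp-Dy^*,y^*-z\rangle+\langle Dy^*,y^*-z\rangle\\
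&\le\|p-y^*\|\,(\|Dp\|+2R).
\end{aligned}$$

This proves (3.10). Lemma 2.3 and (3.3) now give

$$\limsup_{n\to\infty}\|u_n-p\|^2\le\frac{2(1+\Lambda^{-1})}{1-\kappa}\|p-y^*\|\,(\|Dp\|+2R).$$

Letting $p\to y^*$ within $K_0$, we conclude that $u_n\to y^*$. Continuity of $T$ and $SP_C$ gives $\mathcal R(x_n)\to0$. □

**Corollary 3.2.** *Let $E=H$, and let $g$ be continuous and monotone. Assume (H2), (H3), (C1)–(C4), and $\varepsilon_n,\eta_n>0$. Then each step of (1.4) can be performed with finitely many evaluations of $g$ and one evaluation of each of $A$, $F$, $S$, and $P_C$. Moreover, the following hold.*

*(a) If $K\ne\emptyset$, there are numbers $\bar\varepsilon_n>0$, depending on the problem and on $\{\alpha_n\}$, such that $g(x_n)\to y^*$ whenever $\varepsilon_n\le\bar\varepsilon_n$ for all $n$.*

*(b) If $\Omega\ne\emptyset$ and $\varepsilon_n/\alpha_n\to0$, then the conclusion of Theorem 3.1(i) holds.*

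*(c) Suppose, in addition to the hypotheses of (b), that $g(H)$ is closed or that $g(\Omega)$ meets $\operatorname{int}g(H)$. Then $g(x_n)\to y^*$. The solution set of (1.2) is $g^{-1}(y^*)$, and it contains every weak cluster point of $\{x_n\}$. This set is nonempty if $g(H)$ is closed.*

*(d) If, in the situation of (c), $y^*\in\operatorname{int}g(H)$, then $\{x_n\}$ is bounded. If $g$ is also injective, then $\{x_n\}$ converges weakly to the unique solution of (1.2).*

*Proof.* Lemma 2.2(i) gives (H1). It also shows that the strongly monotone mapping $G(z)=g(z)+\varepsilon_nz-w_n$ has a zero. Lemma 2.4, started at $x_n$, therefore produces an admissible $x_{n+1}$ in finitely many steps.

For (a), choose $\bar\varepsilon_n>0$ with $\omega_{y^*}(\bar\varepsilon_n)\le\alpha_n^2$. Then $y^*\in K_0$.

For (b), observe that $g(\Omega)\subset K_0$, because $\omega_p(\varepsilon)=O(\varepsilon)$ for $p\in g(H)$.

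For (c), we first show that $y^*\in\overline{g(\Omega)}$. If $g(H)$ is closed, then $g(\Omega)=K$. Otherwise take $q\in K\cap\operatorname{int}g(H)$. For $0<t\le1$, the point $(1-t)y^*+tq$ lies in $K$, and it lies in $\operatorname{int}g(H)$ by Lemma 2.2(iii). So it belongs to $g(\Omega)$, and we let $t\to0$. Theorem 3.1(ii) now gives $g(x_n)\to y^*$.

Every point of $g^{-1}(y^*)$ solves (1.2), by (2.2). Conversely, let $\tilde x$ solve (1.2), and put $\tilde y=g(\tilde x)$. Since $y^*\in\overline{g(\Omega)}$, we have $\langle D\tilde y,y^*-\tilde y\rangle\ge0$. Adding (2.2) with $z=\tilde y$ and using the strong monotonicity of $D$, we obtain $\tilde y=y^*$. The assertion on weak cluster points follows from Lemma 2.2(ii).

Part (d) follows from (c) and Lemma 2.2(iii). □

The next corollary contains [1, Theorem 3.1] as the case $\sigma=\eta_n=0$, $y_0=g(x_0)$.

**Corollary 3.3.** *Let $E=C$, and let $g$ be $\gamma$-strongly monotone with $g(C)=C$. Let $F$ be $L$-Lipschitz with $L<\gamma$. Assume (H2), (C1)–(C4), $\Omega\neq\emptyset$, $y_0\in C$, and $\varepsilon_n=0$. Then (1.2) has a unique solution $x^*$, and every sequence $\{x_n\}$ generated by (1.4) converges strongly to $x^*$.*

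*If $g$ is continuous and bounded on bounded sets and $\eta_n>0$, each step needs only finitely many evaluations of $g$. If $g$ is Lipschitz and $\sigma>0$, their number can be taken independent of $n$.*

*Proof.* We have $\|g(x)-g(x')\|\ge\gamma\|x-x'\|$, so (H3) holds with $\kappa=L/\gamma$. Also $Y=C$ and $K_0=K=g(\Omega)$. Thus $x^*=g^{-1}(y^*)$ is the unique solution of (1.2), and

$$\gamma\|x_n-x^*\|\le\|g(x_n)-y^*\|\to0.$$

By induction $w_n\in C$, so $G=g-w_n$ has a zero in $C$. Lemma 2.4 gives the finiteness assertion.

If $g$ is $\ell$-Lipschitz, the mapping $z\mapsto P_C(z-\gamma\ell^{-2}G(z))$ is a contraction with constant $q=(1-\gamma^2/\ell^2)^{1/2}$. Applying it $k$ times to $x_n$ gives a point $z$ with $\|G(z)\|\le(\ell/\gamma)q^k\|G(x_n)\|$. It suffices to fix $k$ with $(\ell/\gamma)q^k\le\sigma$. □

**Corollary 3.4.** *Let $g:H\to H$ be $\gamma$-strongly monotone and $\ell$-Lipschitz. Assume (H2), (H3), (C1), (C2), and $\Omega\ne\emptyset$. Let $\tau>0$ satisfy $\sqrt{1-2\tau\gamma+\tau^2\ell^2}<\sigma^*$. Then the sequence $\{x_n\}$ defined by*

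$$\begin{aligned}
y_{n+1}&=\beta y_n+(1-\beta)SP_C\big[\alpha_nF(x_n)+(1-\alpha_n)(y_n-\lambda Ax_n)\big],\\
x_{n+1}&=x_n-\tau\big(g(x_n)-y_{n+1}\big)
\end{aligned}$$

*converges strongly to the unique solution of (1.2). For any $\gamma$ and $\ell$, the choice $\tau=\gamma/\ell^2$ is admissible once $\beta$ is close enough to $1$.*

*Proof.* Put $\zeta=g(x_n)-y_{n+1}$ and $\Delta=g(x_n)-g(x_{n+1})$. Since $x_n-x_{n+1}=\tau\zeta$, we have $\langle\zeta,\Delta\rangle\ge\tau\gamma\|\zeta\|^2$ and $\|\Delta\|\le\tau\ell\|\zeta\|$. Hence

$$\|g(x_{n+1})-y_{n+1}\|^2=\|\zeta-\Delta\|^2\le(1-2\tau\gamma+\tau^2\ell^2)\|\zeta\|^2.$$

So the scheme is an instance of (1.4) with $\varepsilon_n=\eta_n=0$ and $\sigma<\sigma^*$. The mapping $g$ is a bijection of $H$ with Lipschitz inverse, and we conclude as in Corollary 3.3. The last assertion holds because $\sigma^*\to1$ as $\beta\to1$. □

We now show that the bounds on $\sigma$, $\eta_n$, and $\varepsilon_n$ cannot be relaxed.

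**Proposition 3.5.** *Fix $\beta,\theta\in(0,1)$. In each of the following cases there is a problem with $g=I$ and $C=E=H$ that satisfies (H1)–(H3) and $\Omega\neq\emptyset$, together with a sequence $\{\alpha_n\}$ satisfying (C1) and (C2), for which some run of (1.4) does not converge strongly to $y^*$:*

*(a) $\sigma>\sigma^*$ and $\varepsilon_n=\eta_n=0$;*

*(b) $\eta_n=\eta\sqrt{\alpha_n}$ for any fixed $\eta>0$, and $\sigma=\varepsilon_n=0$;*

*(c) $\varepsilon_n=\varepsilon\alpha_n$ for any fixed $\varepsilon>0$, and $\sigma=\eta_n=0$.*

*Proof.* (a) We may assume $\sigma<1$. Since $\sigma>\sigma^*$, there is $\zeta$ with

$$\sqrt{\frac{\beta(1-\theta)}\theta}<\zeta<\frac{\sigma(1-\beta)}{1-\sigma}.$$

Regard $H=\mathbb C$ as a real plane. For small $h>0$, put $\phi=h\zeta/(1-\theta)$ and

$$Az=\frac{1-e^{i\phi}}{2\alpha}z,\qquad Sz=e^{i(h-\theta\phi)}z,\qquad F=0.$$

Then (H2) holds with equality, and $K=\{0\}$. Take $y_0=1$ and $x_n=(1-ih\zeta)y_n$ for all $n$. This gives $y_{n+1}=M_ny_n$, where

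$$M_n=\beta+(1-\beta)(1-\alpha_n)U,\qquad U=e^{i(h-\theta\phi)}\big[1-\theta(1-e^{i\phi})(1-ih\zeta)\big].$$

Taylor expansion gives

$$U=1+ih+O(h^2),\qquad |U|^2=1+\frac{\theta\zeta^2}{1-\theta}h^2+O(h^3).$$

For $M=\beta+(1-\beta)U$ we have $|M|^2=\beta+(1-\beta)|U|^2-\beta(1-\beta)|U-1|^2$. Therefore

$$|M|^2=1+(1-\beta)\Big(\frac{\theta\zeta^2}{1-\theta}-\beta\Big)h^2+O(h^3),$$

$$\sigma|1-ih\zeta-M|-h\zeta|M|=\big(\sigma(1-\beta+\zeta)-\zeta\big)h+O(h^2).$$

Fix $h$ so small that $|M|>1$ and the second expression is positive. If $\sup_n\alpha_n$ is small enough, then $\inf_n|M_n|>1$ and $h\zeta|M_n|\le\sigma|1-ih\zeta-M_n|$ for all $n$. The latter inequality is exactly the test in (1.4). Thus the run is admissible, and $|x_n|\to\infty$.

(b) Let $H=\ell^2(\mathbb C)$, regarded as a real space, and let $S=I$ and $F=0$. Choose $\phi_j\in(0,1/2)$ decreasing to $0$, and let $A$ multiply the $j$th coordinate by $(1-e^{i\phi_j})/(2\alpha)$. Again $K=\{0\}$.

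Divide the indices into consecutive blocks. On the $j$th block, put $\alpha_n=\phi_j^2$ and obtain $x_n$ from $y_n$ by adding a number $\xi_n$ of modulus $\eta\phi_j$ to the $j$th coordinate. This is admissible because $\{\alpha_n\}$ is nonincreasing. On this block, the $j$th coordinate of $y_n$ evolves by $z\mapsto M_jz-k_j\xi_n$, where

$$k_j=(1-\beta)(1-\phi_j^2)\,\theta\,(1-e^{i\phi_j}),\qquad M_j=1-(1-\beta)\phi_j^2-k_j.$$

There are $c_1,c_2>0$, independent of $j$, with $|k_j|\ge c_1\phi_j$ and $0<1-|M_j|\le c_2\phi_j^2$. Choose the argument of $\xi_n$ so that the two moduli add. If the block is long enough, the modulus of the $j$th coordinate eventually exceeds $c_1\eta/(2c_2)$. Long blocks also ensure (C2). Hence $y_n\not\to0$, and $x_n\not\to0$ because $x_n-y_n\to0$.

(c) Take $H=\mathbb R$, $A=0$, $S=I$, and $F\equiv1$, so that $y^*=1$. The constant sequence $x_n=y_n=(1-\beta)/(1-\beta+\varepsilon)$ satisfies (1.4). □

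Our last result explains why Corollary 3.2(c) asserts convergence of $g(x_n)$ and not of $x_n$. It uses a standard argument about pointwise limits of continuous functions. Let $\mathcal N$ be the set of nonexpansive mappings of $\mathbb R^2$ with bounded range, equipped with the uniform distance.

**Proposition 3.6.** *Let $C=E=H=\mathbb R^2$, $A=0$, $F\equiv(0,1)$, and $g=I-P_Q$, where $Q$ is the closed unit disc. Then $g$ is monotone, Lipschitz, and onto, and (1.2) is solvable for every $S\in\mathcal N$. However, there is no sequence of continuous maps $\Psi_n:\mathcal N\to\mathbb R^2$ such that $\Psi_n(S)$ converges to a solution of (1.2) for every $S\in\mathcal N$.*

*Proof.* The mapping $g$ is firmly nonexpansive, $g^{-1}(0)=Q$, and $g^{-1}(q)=q+q/\|q\|$ for $q\ne0$. Put $\bar u=(0,1)$. Each $S\in\mathcal N$ has a fixed point, and (1.2) says that $g(x^*)=P_{\operatorname{Fix}(S)}\bar u$. So (1.2) is solvable.

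For $j\ge1$, let $q_j=4^{-j}((-1)^j,1)$ and $K_j=\overline{\operatorname{conv}}\{q_i:i\ge j\}$. For $i>j$,

$$\langle\bar u-q_j,q_i-q_j\rangle\le-\tfrac34\,4^{-j}+2\cdot16^{-j}<0,$$

so $P_{K_j}\bar u=q_j$. Define

$$S_1=P_{K_1},\qquad S_{j+1}=(1-\tau_j)S_j+\tau_jP_{K_{j+1}},$$

with $\tau_j\in(0,1)$ to be chosen. Each $S_j$ is a convex combination, with positive weights, of the projections onto $K_1\supset\dots\supset K_j$. Hence $\operatorname{Fix}(S_j)=K_j$. The solution of (1.2) for $S_j$ is $q_j+q_j/\|q_j\|$. Its first coordinate has sign $(-1)^j$ and modulus greater than $1/\sqrt2$.

Suppose that the maps $\Psi_n$ exist. Given $S_j$, choose $n_j>n_{j-1}$ such that the first coordinate of $(-1)^j\Psi_{n_j}(S_j)$ exceeds $1/2$. By continuity, this remains true for all $S\in\mathcal N$ within some distance $\delta_j\in(0,1)$ of $S_j$. Then choose $\tau_j$ with

$$\tau_j\operatorname{diam}K_1<2^{-j}\min_{i\le j}\delta_i.$$

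The mappings $S_j$ converge uniformly to some $S\in\mathcal N$, and $S$ is within $\delta_j$ of $S_j$ for every $j$. So the first coordinate of $\Psi_{n_j}(S)$ is alternately below $-1/2$ and above $1/2$. This contradicts the convergence of $\Psi_n(S)$. □

**Remark 3.7.** The borderline value $\sigma=\sigma^*$ is not decided here. Without a range condition such as the one in Corollary 3.2(c), we obtain strong convergence of $g(x_n)$ only for regularization parameters that depend on the problem, as in Corollary 3.2(a).
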